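# Tight Hardness of Learning the Deep Multivariate Probit Model with Unrestricted Means

Claude

*Autonomous unpublished manuscript*

## Abstract

The Deep Multivariate Probit Model (DMVP) of Chen, Xue and Gomes combines a flexible mean with one global covariance matrix, and is trained with a fast sampler for its likelihood. We determine how well any polynomial-time learner can do in the worst case when the mean is unrestricted. Let $k$ be the largest number of labels that vary among samples sharing a context. If each context has at most $k^{o(1)}$ samples, a convex variational bound approximates the optimal negative log-likelihood within a factor $(2/3+o(1))\,k/\log_2 k$. Improving the constant $2/3$ is as hard as Unique Games, even with two samples per context. For arbitrary data, the same program achieves the constant $2$, while the 2-to-1 Games Theorem makes every constant below $1/2$ NP-hard. It is also NP-hard to beat the loss $k\log 2$ of the independent model by any fixed amount, even when a rank-five residual covariance achieves loss $O(\log k)$.

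## 1. Introduction

Species at a site, or tags on an image, tend to remain correlated after their context is taken into account. The multivariate probit model (MVP) describes this dependence by thresholding a Gaussian vector. Chen, Xue and Gomes (2018) let a neural network produce the mean, share one covariance matrix across all contexts, and call the result DMVP. They identify the evaluation of the likelihood as the main obstacle to learning, and address it with a parallel sampler. In their experiments, DMVP improves on the conditionally independent model (CIM), and a low-rank residual covariance keeps most of the improvement.

Their guarantees concern the likelihood and its derivatives at given parameters. We ask what can be guaranteed about the parameters that a learner returns. The answer depends on the number $k$ of entities whose labels vary within a context.

We prove **matching lower and upper bounds on the approximability of maximum likelihood for DMVP with unrestricted means.** **(1)** We construct datasets for which it is NP-hard to tell whether a residual covariance of rank five has loss $O(\log k)$, or no covariance of any rank noticeably beats CIM. Here $k$ is constant, so likelihood evaluation is not the obstacle. **(2)** We give a convex program whose approximation ratio has the optimal order $k/\log k$. **(3)** For data with $k^{o(1)}$ samples per context, we find the leading constant, using the hardness of Unique Games.

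**Preview of results:** The table lists the ratios in units of $k/\log_2 k$, as $k\to\infty$.

| Samples per context | Achieved | Hard, from Unique Games | Hard, from 2-to-1 games |
|---|---|---|---|
| at most $q$, with $2\le q\le k^{o(1)}$ | $2/3+o(1)$ | $2/3-o(1)$ | $1/2-o(1)$ |
| any number | $2+o(1)$ | $2/3-o(1)$ | $1/2-o(1)$ |

## 2. Preliminaries

### 2.1. Notations

We write $\Phi$ for the standard normal CDF and $S^{d-1}$ for the unit sphere in $\mathbb R^d$. Logarithms are natural unless a base is shown. The letter $C$ denotes an absolute constant that may change between occurrences. A function $F$ is odd if $F(-x)=-F(x)$.

### 2.2. The Learning Problem

A dataset consists of pairs $(x_i,y_i)$, $i=1,\dots,N$, with labels $y_i\in\{-1,1\}^l$. DMVP sets
$$y=\operatorname{sign}(\mu(x)+r),\qquad r\sim N(0,I+\Sigma_r),$$
where $\Sigma_r\succeq0$ is the residual covariance. Its loss is
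$$L=-\frac1N\sum_i\log\Pr(y_i\mid x_i).$$

A *context* is the set of samples with a given value of $x$. An entity is *active* in a context if its label takes both values there. Throughout, each context has at most $k$ active entities and at most $q$ samples, and at least one context has an active entity.

We let OPT be the infimum of $L$ over all $\Sigma_r$ and all functions $\mu$. This corresponds to a network that can interpolate on the observed contexts, or to the classic linear MVP with one-hot features.

CIM is the case $\Sigma_r=0$. The best CIM is a $k$-approximation, because each marginal entropy in a context is at most the joint entropy.

### 2.3. Projection Games

A *$D$-to-1 game* consists of a bipartite graph on $U\cup V$, a rational probability distribution on its edges, and an exactly $D$-to-1 map $\pi_e:[DR]\to[R]$ for each edge $e=(u,v)$. A labeling $\sigma$ satisfies $e$ if $\pi_e(\sigma(v))=\sigma(u)$. The value of the game is the largest probability of the satisfied edges.

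**Fact 1.** *For $D\in\{1,2\}$ and every $\eta>0$, there is an $R$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$.*

For $D=2$ this is the 2-to-1 Games Theorem (Dinur et al., 2018; Khot, Minzer & Safra, 2018). For $D=1$ it is the Unique Games Conjecture (Khot, 2002), for which a recent preprint gives a proof (OpenAI, 2026). We use that result as a black box. Our statements for $D=2$ do not depend on it.

## 3. The Limits of Learning DMVP

### 3.1. The Lower Bound

**Theorem 1** *Fix $D\in\{1,2\}$, $k\ge2$ and $0<\gamma\le1/(4\sqrt k)$. Consider datasets with two samples and $k$ active entities in every context, so that the optimal CIM loss is $k\log2$. Given Fact 1 for $D$, it is NP-hard to distinguish the following cases.*

- *Yes: some model with $\operatorname{rank}\Sigma_r\le D+3$ has $L\le(D+2)\log(1/\gamma)+C$.*
- *No: every model has $L\ge k\log2-7k^2\gamma^2$.*

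**Corollary 1** *Assume $\mathrm P\ne\mathrm{NP}$ and Fact 1 for $D$. Fix $\epsilon\in(0,1]$. On these datasets, no polynomial-time learner can*

*(a) achieve ratio $\left(\frac2{D+2}-\epsilon\right)k/\log_2k$, for any sufficiently large fixed $k$;*

*(b) always return a model with $L\le k\log2-\epsilon$, for any fixed $k\ge2$, under the promise that a model with $\operatorname{rank}\Sigma_r\le D+3$ has loss at most $(D+2)\log(k/\sqrt\epsilon)+C$.*

The features are one-hot, so the Yes model has a linear mean. The No case covers every mean function. The result therefore applies to the classic MVP and to any architecture containing it.

Under the Yes model, every observed label vector has probability at least a constant depending on $k$ and $\gamma$. The sampler of Chen et al. thus estimates each of its likelihoods with a constant number of draws. The difficulty lies in finding the model.

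**Main idea:** A flexible mean can switch off all but $k$ entities in a context, while the covariance must serve all contexts at once. In the Yes case for $D=1$, the signed loadings in a typical context lie on $S^3$, at height about $\gamma$ above a common equator. Their labels then have probability at least of order $\gamma^3$. However, averaging over such a parallel shrinks every odd function by a factor of about $\gamma$. Without a solution to the game, this limits the gain over CIM to $O(k^2\gamma^2)$. The two losses at $\gamma$ slightly below $k^{-1/2}$ are about $\frac32\log k$ and $k\log2$.

### 3.2. A Matching Convex Program

Let $k\ge3$, $\beta=1/\log k$, and
$$\psi(t)=E_{g\sim N(0,1)}[-\log\Phi(t+\beta g)].$$
Let $S_i$ be the set of active entities in the context of sample $i$. The variables are vectors $a_j$ with $\|a_j\|\le\beta$, vectors $h_i$, and means $\nu_{x,j}$. We minimize $\frac1N\sum_iB_i$, where
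$$B_i=\frac12\|h_i\|^2+\sum_{j\in S_i}\psi\big(y_{ij}(\nu_{x_i,j}+\langle a_j,h_i\rangle)\big).\tag{1}$$
This problem is convex in $\nu$ and the joint Gram matrix of the vectors. The output has $(\Sigma_r)_{jj'}=\langle a_j,a_{j'}\rangle$ and means $\nu$. Inactive entities receive large means of the observed sign.

**Theorem 2** *Program (1) yields, in polynomial time, a model with*

*(a) $L\le(2+o(1))\,\dfrac k{\log_2k}\,\mathrm{OPT}$ on every dataset;*

*(b) $L\le\left(\dfrac23+o(1)\right)\dfrac k{\log_2k}\,\mathrm{OPT}$ if $q=k^{o(1)}$.*

*The $o(1)$ terms vanish as $k\to\infty$, uniformly in $N$ and $l$.*

The quantity $B_i$ is a negative evidence lower bound. Chen et al. cite the lack of a guarantee as a weakness of a competing variational method. For DMVP itself, this variational method has the optimal worst-case ratio in the setting of (b).

**Main idea:** A sample of loss $\ell$ corresponds to a convex cell of Gaussian measure $e^{-\ell}$. Its centroid has margin at least $e^{-\ell}$, so rescaling to unit margin costs about $e^{2\ell}$ in (1). This is affordable up to $\ell\approx\frac12\log k$, which gives (a). For (b), we replace the loadings by Gaussian kernel features at several bandwidths. The cost is then controlled by the second and third smallest widths of the cell, and falls to about $e^{2\ell/3}$. This is affordable up to $\ell\approx\frac32\log k$, where Theorem 1 takes over.

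The Appendix contains complete proofs.

## 4. Other Related Work

Computational work on probit models has concentrated on approximating the likelihood or its score. The decomposition behind the DMVP sampler goes back to Stern (1992), and Pichler and Hartig (2021) developed the DMVP approach for ecology. Frazier et al. (2026) give a recent scalable method for related models. We know of no published worst-case approximation threshold for probit covariance learning.

The closest result in spirit concerns determinantal point processes. Grigorescu et al. (2022) prove hardness within a factor $1+1/\mathrm{polylog}$ of the ground set size, and give a logarithmic approximation. Hardt et al. (2014) and Chawin and Haviv (2025) prove hardness for low-rank matrix completion. Those results restrict the rank of the output, whereas our No case allows every rank.

Our reduction follows the long-code framework of Khot et al. (2007) and uses the invariance principle of Mossel, O'Donnell and Oleszkiewicz (2010). Treating 2-to-1 constraints through blocks with product marginals follows Dinur, Mossel and Regev (2009) and Guruswami and Sandeep (2020). Program (1) is a form of max-norm matrix factorization (Srebro, Rennie & Jaakkola, 2004). Herbrich and Graepel (2002) use a margin to bound the volume of a version space, and our Lemma 5 goes in the opposite direction. Representing smooth sigmoids in a kernel space is an idea used by Shalev-Shwartz, Shamir and Sridharan (2011).

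## 5. Conclusion

With unrestricted means, the best polynomial-time ratio for DMVP is $\Theta(k/\log k)$ unless $\mathrm P=\mathrm{NP}$. Given the hardness of Unique Games, it is $(2/3+o(1))k/\log_2k$ for data with $k^{o(1)}$ samples per context. These are worst-case results, and they do not conflict with success on real or well-specified data. We have not determined the constant for arbitrarily many samples per context, which lies between $2/3$ and $2$. Our lower bound also does not cover the model without covariates.

## 6. Appendix

### 6.1. Proof of the Lower Bound

Fix $D,k,\gamma$ as in Theorem 1. Put $d=D+3$, $\lambda^2=6\gamma^2<1/2$, $\varepsilon=\gamma^4$ and $\delta=\gamma^2$.

**Lemma 1** *There are a finite set $\Omega=-\Omega\subset S^{d-1}$ and a random pair $(Z,X)\in\Omega\times\Omega^D$ such that:*

1. *$(Z,X)$ and $(-Z,-X)$ have the same law, and $X_1,\dots,X_D$ are i.i.d.;*
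2. *with probability at least $1-12\gamma^4$, we have $\langle X_a,Z\rangle\ge\gamma/2$ for all $a$;*
3. *$|E[F(X)G(Z)]|\le\lambda\|F\|_2\|G\|_2$ for all odd $F,G$.*

*Proof.* We first construct a continuous pair. On $S^3$, let $A_\alpha G(m)$ be the average of $G$ over $\{z:\langle z,m\rangle=\sin\alpha\}$, where $0\le\alpha\le\pi/4$. By the Funk–Hecke formula, its eigenvalue on harmonics of degree $n$ is
$$\frac{\sin((n+1)(\pi/2-\alpha))}{(n+1)\cos\alpha}.$$
For odd $n$, the numerator has absolute value $|\sin((n+1)\alpha)|\le(n+1)\sin\alpha$. So $A_\alpha$ has norm at most $\tan\alpha$ on odd functions.

For $D=1$, take $X$ uniform on $S^3$, and $Z$ uniform subject to $\langle Z,X\rangle=\gamma$. Property 3 follows from $\gamma^2/(1-\gamma^2)\le\lambda^2$.

For $D=2$, take $X_1,X_2$ independent and uniform on $S^4$, and write
$$X_{1,2}=c\,m\pm\sqrt{1-c^2}\,e,\qquad c\ge0.$$
Here $(m,e)$ is a uniform orthonormal pair independent of $c$. The variable $c^2=(1+\langle X_1,X_2\rangle)/2$ has density $6t(1-t)$ on $[0,1]$. Hence $E[c^{-2}]=3$ and $\Pr(c<\sqrt2\gamma)\le12\gamma^4$.

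Set $\sin\alpha=\gamma/c$ if $c\ge\sqrt2\gamma$, and $\alpha=0$ otherwise. Choose $Z$ uniformly in $S^4\cap e^\perp$ subject to $\langle Z,m\rangle=\sin\alpha$. If $c\ge\sqrt2\gamma$, then $\langle X_a,Z\rangle=\gamma$ for both $a$. By rotation invariance, $Z$ is uniform on $S^4$.

Given $(c,e)$, the point $m$ is uniform on the 3-sphere $S^4\cap e^\perp$. Applying the bound on $A_\alpha$ there and averaging gives, for odd $G$,
$$E\big[E[G(Z)\mid X]^2\big]\le E[\tan^2\alpha]\,\|G\|_2^2\le2\gamma^2E[c^{-2}]\,\|G\|_2^2=\lambda^2\|G\|_2^2.$$
This proves property 3 for the continuous pair.

Finally, round each point to its nearest neighbor in a finite symmetric $\gamma/4$-net $\Omega$. Rounding is odd almost everywhere, so properties 1 and 3 are preserved. Inner products change by at most $\gamma/2$, which gives property 2. ∎

For a function on a product space, $\mathrm{Inf}_i^{\le p}(F)$ is the sum of the squared norms of its Efron–Stein components on sets of size at most $p$ containing $i$. It is convex in $F$, and $\sum_i\mathrm{Inf}_i^{\le p}(F)\le p\|F\|_2^2$.

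We use the following form of the invariance principle. It follows from Mossel et al. (2010, Theorem 3.18) by smoothing the test function.

**Fact 2.** *Fix orthonormal functions $\chi_0=1,\chi_1,\dots,\chi_m$ on a finite probability space, an integer $p$, and $\kappa>0$. There is $\tau>0$ with the following property for every $R$. Let $Q(x)=\sum_{s\in\{0,\dots,m\}^R}c_s\prod_ix_{i,s_i}$, with $x_{i,0}=1$, have degree at most $p$. Suppose $\sum_sc_s^2\le1$ and $\sum_{s:s_i\ne0}c_s^2\le\tau$ for all $i$. Then*
$$|E\Psi(Q(\chi))-E\Psi(Q(g))|\le\kappa$$
*for every 1-Lipschitz $\Psi$. Here $\chi$ consists of $R$ independent copies of the given functions, and $g$ consists of independent standard Gaussians.*

Take $R$ independent copies $(Z^i,X^i)$ of the pair in Lemma 1. Independently for each $i$, replace $X^i$ by a fresh copy with probability $\varepsilon$. Call the result $(\mathbf Z,\mathbf X)$.

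**Lemma 2** *There are $p$ and $\tau>0$, independent of $R$, such that the following holds. If $F:(\Omega^D)^R\to[-1,1]$ is odd and $\mathrm{Inf}_i^{\le p}(F)\le\tau$ for all $i\in[R]$, then $H=E[F(\mathbf X)\mid\mathbf Z]$ satisfies*
$$E(1+H)^k\le e^{k^2\lambda^2}+\delta.$$

*Proof.* Let $Tf=E[f(X)\mid Z]$. This operator commutes with negation. Hence $T^*T$ has an orthonormal eigenbasis $\chi_0=1,\chi_1,\dots$ in which each function is even or odd. Write $T\chi_s=\theta_s\omega_s$, where $0\le\theta_s\le1$, $\omega_0=1$, and the $\omega_s$ with $\theta_s>0$ are orthonormal. Call $s$ an odd index if $\chi_s$ is odd. For such indices, Lemma 1 gives $\theta_s\le\lambda$.

Put $\kappa=\delta/(4k2^k)$ and choose $p$ with $(1-\varepsilon)^p\le\kappa$. Choose $\tau$ so that Fact 2 holds for both $\chi$ and $\omega$.

Let $F_\varepsilon$ be $F$ averaged over the resampling. Let $Q(\chi)$ be its part of degree at most $p$, and put $Q_\theta(x)=Q((\theta_sx_{i,s})_{i,s})$. Then
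$$\|F_\varepsilon-Q(\chi)\|_2\le\kappa,\qquad\|H-Q_\theta(\omega)\|_2\le\kappa.$$
Write $[t]$ for the nearest point to $t$ in $[-1,1]$. Since $|F_\varepsilon|\le1$, Fact 2 gives $E|Q(g)-[Q(g)]|\le2\kappa$.

With $g'$ an independent copy of $g$, define
$$Y(g)=E_{g'}\big[Q(\theta g+\sqrt{1-\theta^2}\,g')\big],$$
where the brackets denote this truncation and the operations are coordinatewise. Without truncation, the expectation is $Q_\theta(g)$ by multilinearity. Thus $E|Y-Q_\theta(g)|\le2\kappa$.

The function $(1+[t])^k$ is $k2^k$-Lipschitz. Applying Fact 2 to $Q_\theta$ therefore gives
$$E(1+H)^k\le E(1+Y)^k+4\kappa k2^k\le Ee^{kY}+\delta.$$

Now fix the coordinates of $g$ with even indices. Since $F$ is odd, each monomial of $Q$ contains an odd number of odd indices. So $Y$ is odd in the remaining coordinates, and its conditional mean is zero.

Gaussian integration by parts, with the integrand bounded by 1, shows that $Y$ is $\lambda/\sqrt{1-\lambda^2}$-Lipschitz in those coordinates. Gaussian concentration gives
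$$Ee^{kY}\le\exp\frac{k^2\lambda^2}{2(1-\lambda^2)}\le e^{k^2\lambda^2}.\qquad∎$$

**Proof of Theorem 1.** Take a game from Fact 1 with
$$\eta\le\min\{\gamma^4,\ \delta2^{-k}\tau^2/(4kD^2p)\}.$$
For each edge $e$, identify $\pi_e^{-1}(i)$ with $\{i\}\times[D]$. This identifies $(\Omega^D)^R$ with $\Omega^{DR}$.

*The dataset.* Choose one representative from each pair $\{f,-f\}\subset\Omega^{DR}$. The entities are the triples $(j,v,f)$, where $j\in[k]$, $v\in V$ and $f$ is a representative. Generate a context as follows.

1. Draw $u$ from the marginal of the edge distribution, and draw $\mathbf Z$.
2. Independently for $j=1,\dots,k$, draw an edge $e_j=(u,v_j)$ given $u$, and a copy of $\mathbf X$ given $\mathbf Z$. Use $e_j$ to regard this copy as $f_j\in\Omega^{DR}$.
3. Write $f_j=b_jf_j^\circ$, with $f_j^\circ$ a representative and $b_j=\pm1$. The first sample gives entity $(j,v_j,f_j^\circ)$ the label $b_j$, and the second gives it $-b_j$. All other labels are $-1$.

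There are polynomially many outcomes, say $P$. Each probability is a rational number computed from the game, times one of finitely many constants. Approximate each probability from below within a factor $1-\delta/4$, multiply by $\lceil4P/\delta\rceil$, and round down. Create that many contexts with this outcome, each with its own one-hot feature. Every outcome then has frequency at most $1+\delta$ times its probability.

*Yes case.* Let $\sigma$ satisfy edges of total probability at least $1-\eta$, and put $A=4k/\gamma$. Give entity $(j,v,f)$ the loading $Af(\sigma(v))\in\mathbb R^d$, and let $\Sigma_r$ be the Gram matrix of the loadings. Set the active means to zero. As the inactive means tend to $-\infty$, the probability of either sample in a context tends to
$$E_{g\sim N(0,I_d)}\prod_{j=1}^k\Phi\big(A\langle f_j(\sigma(v_j)),g\rangle\big).\tag{2}$$

Let $z=Z^{\sigma(u)}$. Outside an event of probability $k(\eta+\varepsilon+12\gamma^4)\le14k\gamma^4$, we have $\langle f_j(\sigma(v_j)),z\rangle\ge\gamma/2$ for every $j$.

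In that case, restrict (2) to the event that $\|g\|\ge1$ and $\|g/\|g\|-z\|\le\gamma/4$. This event has probability at least $\gamma^{d-1}/C$. On it, the product is at least $\Phi(k)^k\ge1/2$. The loss is thus at most $(D+2)\log(1/\gamma)+C$.

In the exceptional case, restrict (2) to $\|g\|\le1/A$. Each factor is at least $\Phi(-1)\ge e^{-2}$, so the loss is at most $2k+d\log A+C$. Since $k\gamma^2\le1/16$, these outcomes contribute at most $C$ to the expected loss. The factor $1+\delta$ and the use of large finite means add at most another constant.

*No case.* Fix any model and context. Let $P_\mu$ be the probability of the first sample's active labels when the active means are $\mu$. The corresponding probability for the second sample is $P_{-\mu}$. By Prékopa's theorem, $P_\mu$ is log-concave in $\mu$, so $P_\mu P_{-\mu}\le P_0^2$.

Dropping the inactive labels only increases probabilities. Jensen's inequality now gives
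$$L\ge-\log\overline P_0,\tag{3}$$
where $\overline P_0$ is the average of $P_0$ over contexts. This average is the expected fraction of contexts whose first sample agrees with $\operatorname{sign}(r)$ on the active entities. It suffices to bound that fraction for each fixed sign assignment.

An assignment defines functions $F_{j,v}$ on representatives. Extend them to odd functions $\Omega^{DR}\to\{-1,1\}$. The assignment agrees with a context exactly when $F_{j,v_j}(f_j)=1$ for all $j$.

Let $F_{j,u}$ be the average of $F_{j,v}$ over edges at $u$, viewed as a function on $(\Omega^D)^R$. Put $H_{j,u}=E[F_{j,u}(\mathbf X)\mid\mathbf Z]$. The probability of agreement is
$$2^{-k}\,E_uE_{\mathbf Z}\prod_j(1+H_{j,u}).\tag{4}$$

Call $u$ *$j$-heavy* if $\mathrm{Inf}_i^{\le p}(F_{j,u})>\tau$ for some $i$. For fixed $j$, we bound the probability $w_j$ of these vertices by constructing a labeling. Give each such $u$ a corresponding label $i$.

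By convexity, for at least a $\tau/2$ fraction of the edges at $u$, block $i$ has degree-$p$ influence at least $\tau/2$ on $F_{j,v}$. The measure within each block is a product, and a component involving at most $p$ blocks involves at most $Dp$ coordinates. Hence some $a\in\pi_e^{-1}(i)$ has
$$\mathrm{Inf}_a^{\le Dp}(F_{j,v})\ge\tau/(2D).$$
Each $v$ has at most $2D^2p/\tau$ such coordinates. Labeling $v$ by a random one satisfies edges of expected probability at least $w_j\tau^2/(4D^2p)$. This is at most $\eta$, so $\sum_jw_j\le\delta2^{-k}$.

If $u$ is not $j$-heavy for any $j$, apply Hölder's inequality and Lemma 2 in (4). Including the rounding of frequencies, we obtain
$$\overline P_0\le(1+\delta)2^{-k}(e^{6k^2\gamma^2}+2\delta)\le2^{-k}e^{7k^2\gamma^2}.\tag{5}$$
Together with (3), this proves the theorem. ∎

**Proof of Corollary 1.** For (a), take $\gamma=1/(\sqrt k\log k)$. The two bounds in Theorem 1 become $(\frac{D+2}2+o(1))\log k$ and $(1-o(1))k\log2$. For (b), take $\gamma=\sqrt{\epsilon/14}/k$, so the No bound is $k\log2-\epsilon/2$.

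In either case, on a Yes instance the learner would return a model whose loss is below the No bound by a constant. By (3), its $\overline P_0$ would exceed the right side of (5) by a constant. But $\overline P_0$ is an average of orthant probabilities in the fixed dimension $k$, so it can be computed to any constant accuracy in polynomial time. This would decide the game. ∎

### 6.2. Proof of the Upper Bound

The function $-\log\Phi$ is positive and decreasing, with second derivative in $(0,1)$. Thus $\psi$ is convex and decreasing, and
$$\psi(0)\le\log2+\beta^2/2,\qquad\psi(t)\le Ce^{-t^2/16}\quad(t\ge0).\tag{6}$$
For the second bound, split the expectation at $\beta g=-t/2$ and apply Cauchy–Schwarz to the lower part.

*The objective bounds the loss.* The output model gives the active labels of sample $i$ probability
$$E_{z\sim N(0,I)}\prod_{j\in S_i}\Phi\big(y_{ij}(\nu_{x_i,j}+\langle a_j,z\rangle)\big).$$
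Substitute $z=h_i+g$, which introduces the weight $e^{-\langle h_i,g\rangle-\|h_i\|^2/2}$, and apply Jensen's inequality. The negative logarithm is at most (1) with $\|a_j\|$ in place of $\beta$. By convexity, increasing $\|a_j\|$ to $\beta$ only increases this bound. The same calculation shows that inactive means of polynomial size add at most $1/N$ to the loss.

*Running time.* The zero solution has value at most $k\psi(0)$, so we may require $\|h_i\|^2\le2Nk\psi(0)$. Each active entity takes both signs, and $\psi(t)\ge t^2/2$ for $t\le0$. So the means $\nu$ may also be polynomially bounded.

On this domain, the objective has a polynomial Lipschitz constant and can be evaluated by one-dimensional quadrature. The ellipsoid method reaches additive error $1/N$ in polynomial time. Some context contains two different label vectors, so $\mathrm{OPT}\ge(\log2)/N$. The additive errors therefore change the ratio by $O(1)$.

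*A comparison model.* It remains to construct a cheap feasible solution from an arbitrary DMVP. Rescale its coordinates so that
$$y_j=\operatorname{sign}(\mu_j(x)+\langle v_j,z\rangle),$$
where the $v_j$ are unit vectors and $z$ is standard Gaussian in dimension at least 3.

Let $K_i$ be the convex set of $z$ that produce the active labels of sample $i$. Write $e^{-\ell_i}$ for its probability and $\bar z_i=E[z\mid K_i]$. The number $\ell_i$ is at most the model's loss on sample $i$. We ignore contexts with no active entity, since they cost nothing in (1). In every other context, $\sum_i\ell_i\ge\log2$.

**Lemma 3** *Fix a sample and drop its index. Let $\Gamma=\operatorname{Cov}(z\mid K)$ have eigenvalues $s_1^2\le s_2^2\le\cdots$. For active $j$, let $m_j=y_j(\mu_j+\langle v_j,\bar z\rangle)$. Then:*

1. *$\|\bar z\|^2\le2\ell$;*
2. *$s_3\le1$ and $s_2s_3\ge e^{-2\ell/3}/8$;*
3. *$m_j\ge e^{-\ell}$ and $m_j^2\ge v_j^T\Gamma v_j$;*
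4. *$m_j^2\ge\log(1/\ell)$ whenever $\ell\le\ell_0$, for an absolute constant $\ell_0\in(0,1)$.*

*Proof.* Jensen's inequality gives
$$e^{\|\bar z\|^2}\le E[e^{\langle\bar z,z\rangle}\mid K]\le e^{\ell+\|\bar z\|^2/2},$$
which proves 1.

Conditioning a standard Gaussian on a convex set gives $\Gamma\preceq I$ (Brascamp & Lieb, 1976). The marginal on the first three eigenvectors has density at most $e^\ell(2\pi)^{-3/2}$. By Chebyshev's inequality, it gives mass at least $2/3$ to a box of volume $216s_1s_2s_3$. Hence $s_1s_2s_3\ge e^{-\ell}/21$. Since $s_1\le\sqrt{s_2s_3}$, this proves 2.

Given $K$, the variable $y_j(\mu_j+\langle v_j,z\rangle)$ is nonnegative, with density at most $e^\ell/\sqrt{2\pi}$. Its mean is therefore at least $\sqrt{2\pi}\,e^{-\ell}/2$. Its density is log-concave, so it has increasing failure rate, and its standard deviation is at most its mean (Barlow & Proschan, 1975). This proves 3.

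Finally, $1-\Phi(y_j\mu_j)\le1-e^{-\ell}\le\ell$. So $y_j\mu_j\ge(1-o(1))\sqrt{2\log(1/\ell)}$ as $\ell\to0$. Part 1 gives $m_j\ge y_j\mu_j-\sqrt{2\ell}$, which proves 4. ∎

**Proof of Theorem 2(a).** Put $\Lambda=\sqrt k/\log^2k$ and $\ell^*=\log(\Lambda/\log k)=(\frac12-o(1))\log k$. Choose
$$a_j=\beta v_j,\qquad h_i=(\Lambda/\beta)\bar z_i,\qquad\nu=\Lambda\mu.$$
Then $\frac12\|h_i\|^2\le k\ell_i/\log^2k$, and the arguments of $\psi$ are $\Lambda m_j\ge0$. For large $k$, Lemma 3 and (6) bound the sum in (1) as follows.

- If $\ell_i\le\ell_0$, it is at most $Ck\ell_i^{\Lambda^2/16}\le\ell_i$.
- If $\ell_0<\ell_i\le\ell^*$, it is at most $k\psi(\log k)\le\ell_0<\ell_i$.
- If $\ell_i>\ell^*$, it is at most $k\psi(0)\le k\psi(0)\ell_i/\ell^*$.

Thus $B_i\le(2+o(1))(k/\log_2k)\ell_i$ for every sample. ∎

For part (b), we use the Gaussian kernel features
$$\varphi_n(w)=e^{-n/2}\bigoplus_{p\ge0}\sqrt{n^p/p!}\;w^{\otimes p}.$$
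For real unit vectors, $\langle\varphi_n(v),\varphi_n(c)\rangle=e^{n(\langle v,c\rangle-1)}=e^{-n\|v-c\|^2/2}$. A vector $h$ *represents* the function $v\mapsto\langle\varphi_n(v),h\rangle$ on the sphere. Infinite dimension is harmless, because (1) depends only on a finite Gram matrix.

We also use the odd function
$$G(t)=\int_{-1}^1(1-|s|)\frac{\sin st}s\,ds.$$
Its derivative is $2(1-\cos t)/t^2$. Hence $G$ is increasing, and $G(t)\ge t/2$ on $[0,1]$.

**Lemma 4** *Let $n\ge1$ and let $\mathcal C$ be a finite set of unit vectors. Put*
$$W(v)=\sum_{c\in\mathcal C}e^{-n\|v-c\|^2/2},\qquad A^2=\sum_{c,c'\in\mathcal C}e^{-n\|c-c'\|^2/2}.$$
*If $\|\xi\|^2\le n$, then $W(v)G(\langle\xi,v\rangle)$ is represented by a real vector of norm at most $10A(1+\frac12\log n)$.*

*Proof.* Extend the pairing with $\varphi_n(v)$ complex-linearly. For $\zeta\in\mathbb C$, the vector $h(\zeta)=\sum_c\varphi_n(c+\zeta\xi/n)$ represents $W(v)e^{\zeta\langle\xi,v\rangle}$. Expanding its squared norm and taking absolute values term by term gives
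$$\|h(\zeta)\|^2\le A^2\exp\big(2|\operatorname{Re}\zeta|\,\|\xi\|+|\zeta|^2\|\xi\|^2/n\big).$$

The vector $u(s)=(h(\mathrm is)-h(-\mathrm is))/(2\mathrm i)$ represents $W(v)\sin(s\langle\xi,v\rangle)$ and is real for real $s$. Its norm is at most $5A$, both for real $|s|\le1$ and for complex $|s|\le n^{-1/2}$. It is holomorphic and $u(0)=0$. The Schwarz lemma therefore gives
$$\|u(s)\|\le5A\min(1,\sqrt n|s|),\qquad-1\le s\le1.$$
Integrating $(1-|s|)u(s)/s$ proves the claim. ∎

For $J\ge1$, put $t_0=\lceil2J\rceil$ and define the unit vectors
$$\varphi(v)=(t_0+1)^{-1/2}\bigoplus_{t=0}^{t_0}\varphi_{4^t}(v).$$
This map does not depend on the context. The next lemma gives one sample unit margin without making any other margin negative.

**Lemma 5** *Suppose every sample in a context has $\ell_i\le J$, and fix one sample $b$ in it. There are means $\nu_j$ and vectors $h_i$ with $\|h_i\|\le CJ^3e^{\ell_b/3}$ such that, for all active $j$,*
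$$y_{ij}(\nu_j+\langle\varphi(v_j),h_i\rangle)\ge\begin{cases}1&i=b,\\0&i\ne b.\end{cases}$$

*Proof.* Take $s_2,s_3,m_j$ from Lemma 3 for sample $b$, and use coordinates in an eigenbasis of its $\Gamma$. Divide the active entities into groups. Group 0 has $m_j\ge s_3/2$. For $t\ge1$, group $t$ has
$$s_32^{-t-1}\le m_j<s_32^{-t}.$$
Since $m_j\ge e^{-J}$ and $s_3\le1$, only groups with $t\le t_0$ occur.

Fix a nonempty group, and put $\rho=2^{-t}$ and $n=4^t$. We first find centers $\mathcal C$ such that, in the notation of Lemma 4,
$$A^2\le Cs_3/s_2,\qquad W(v_j)\ge e^{-9/2}\ \text{ for all $j$ in the group}.\tag{7}$$
For $t=0$, any single center works.

For $t\ge1$, we have $v_j^T\Gamma v_j\le s_3^2\rho^2$. So the second coordinate of $v_j$ is at most $\rho s_3/s_2$ in absolute value, and its component outside the first two coordinates has norm at most $\rho\le1/2$. Project $v_j$ onto the first two coordinates and normalize. The resulting point of the unit circle is within $2\rho$ of $v_j$, and its second coordinate is at most $2\rho s_3/s_2$ in absolute value.

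Let $\mathcal C$ be a maximal $\rho$-separated subset of these points. It has at most $Cs_3/s_2$ elements, and each $v_j$ in the group is within $3\rho$ of one of them. The centers are $\rho$-separated on a circle, so every row sum in $A^2$ is at most $C$. This proves (7).

Now define
$$F_t(v,\theta)=\frac{4e^{9/2}\sqrt{8J}}{s_3}\,W(v)\,G\!\left(\frac\theta{\sqrt{8J}\,\rho}\right).$$
This function is odd and increasing in $\theta$. For $j$ in the group, $m_j\ge s_3\rho/2$ and (7) give $F_t(v_j,m_j)\ge1$.

For every sample $i$ and every active entity $j$, put
$$f_{i,t}(v)=F_t(v,\langle v,\bar z_i-\bar z_b\rangle),\qquad\nu_{j,t}=-F_t(v_j,-\mu_j-\langle v_j,\bar z_b\rangle).$$
At $v=v_j$, the two arguments differ by $\mu_j+\langle v_j,\bar z_i\rangle$, which has sign $y_{ij}$. Monotonicity gives
$$y_{ij}(\nu_{j,t}+f_{i,t}(v_j))\ge0.$$
For $i=b$, the left side equals $F_t(v_j,m_j)$, which is at least 1 if $j$ is in group $t$.

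By Lemma 3, $\|\bar z_i-\bar z_b\|\le\sqrt{8J}$. So Lemma 4 applies with $\xi=(\bar z_i-\bar z_b)/(\sqrt{8J}\rho)$. It represents $f_{i,t}$ by a vector $h_{i,t}$ with
$$\|h_{i,t}\|\le\frac{C\sqrt J}{s_3}\sqrt{\frac{s_3}{s_2}}\,(1+t)\le\frac{CJ^{3/2}}{\sqrt{s_2s_3}}\le CJ^{3/2}e^{\ell_b/3}.$$
Take $\nu_j=\sum_t\nu_{j,t}$ and $h_i=\sqrt{t_0+1}\bigoplus_th_{i,t}$, using zero for empty groups. ∎

**Proof of Theorem 2(b).** Put
$$J=2q\log k,\qquad\ell^*=\frac32\log\frac k{q^9\log^{12}k}=\left(\frac32-o(1)\right)\log k.$$
Use the global loadings $a_j=\beta\varphi(v_j)$, and treat each context separately.

If some sample in the context has $\ell_i>J$, set all its $h_i$ and active means to zero. Then
$$\sum_iB_i\le qk\psi(0)\le\frac{k\psi(0)}{2\log k}\sum_i\ell_i.$$

Otherwise, apply Lemma 5 to every sample $b$ with $\ell_b\le\ell^*$, and add the resulting solutions. Multiply the means by $\log k$ and the vectors $h_i$ by $(\log k)/\beta$. This gives
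$$\sum_i\|h_i\|^2\le Cq^3J^6(\log k)^4e^{2\ell^*/3}\le Ck/\log^2k.$$

Every argument of $\psi$ is nonnegative. For samples with $\ell_i\le\ell^*$, the arguments are at least $\log k$, so their $\psi$ terms total at most $qk\psi(\log k)=o(1)$. For each other sample, the $\psi$ terms total at most $k\psi(0)\le k\psi(0)\ell_i/\ell^*$.

Since $\sum_i\ell_i\ge\log2$, in both cases
$$\sum_iB_i\le\left(\frac{k\psi(0)}{\ell^*}+\frac{Ck}{\log^2k}\right)\sum_i\ell_i=\left(\frac23+o(1)\right)\frac k{\log_2k}\sum_i\ell_i.$$
Summing over contexts and taking the infimum over comparison models completes the proof. ∎
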